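\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BigO}{\mathcal O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Optimal dynamic estimation of\\correlated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating a linear function of each of $m$ vectors in the unit ball as they arrive, to accuracy $\epsilon$ and with failure probability $\delta$. \citet{gks} give a bound with leading term $\frac S{\epsilon^2}\log\frac m\delta$, where $S$ is the path length of the sequence. We replace $S$ by $\Gamma$, the least sum of squared semi-axes of a centered ellipsoid containing the sequence. One always has $\Gamma\le2S$, and $\Gamma$ can be $\BigO(\log m)$ even when every two elements are far apart. Given the inner products between elements, our online algorithm makes $\BigO((\frac{1+\Gamma}{\epsilon^2}+m)\log\frac m\delta)$ queries under a variance assumption alone. With a linear estimator, such as Hutchinson's or Monte Carlo, it only ever queries the newest element. Under the concentration assumptions of earlier work, the inner products can be learned at a cost of lower order in $1/\epsilon$, and the result extends to linear estimators on any normed space. Lastly, for trace estimation we prove that \emph{every} Gram matrix requires $\Omega(\frac\Gamma{\epsilon^2}\log\frac1\delta)$ matrix-vector products in large dimension, even for adaptive algorithms that can access the whole sequence from the start.
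\end{abstract}

\section{Introduction}

Randomized estimators are often applied to many related inputs in a row: Hessians along a training run, adjacency matrices of a changing graph, or integrands with a moving parameter. Queries spent on earlier inputs should make later ones cheaper. The framework of \citet{gks} measures this saving by the path length $S=\sum_i\|v_i-v_{i-1}\|$ of the input sequence. Their main theorem tracks a linear function of $v_1,\dots,v_m$ at a cost with leading term $\frac S{\epsilon^2}\log\frac m\delta$.

Path length charges for all motion, including motion in directions that have already been measured. An element can be far from each earlier element and still be well predicted by a linear combination of them. We show that the cost is governed by the \emph{ellipsoid size}
\[
\Gamma=\min\{\tr M:\ M\succeq v_iv_i^\top\text{ for all }i\in[m]\},
\]
and that an online algorithm attains it without knowing the ellipsoid. Our contributions are as follows.

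\begin{enumerate}[leftmargin=*]
\item \textbf{Efficiency:} Given inner products, we replace $S$ by $1+\Gamma$ (Theorem~\ref{thm:known}). For sequences in the unit ball, $\Gamma$ is at most twice the path length under the best reordering, and at most the dimension of the span. It can be exponentially smaller than any valid bound that is monotone in the norms and pairwise distances.
\item \textbf{Weaker requirements on the estimator:} Theorem~\ref{thm:known} needs a variance bound in place of sub-exponential tails. For linear estimators it never queries a past element. For Monte Carlo integration it also removes the $m/\epsilon$ term of the earlier bound.
\item \textbf{Adaptivity:} The leading term is unchanged when nothing about the geometry is given. This holds with a sketch of the norm (Theorem~\ref{thm:sketch}), and in any normed space with only a norm-concentrated linear estimator (Theorem~\ref{thm:normed}).
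\item \textbf{Optimality:} For each Gram matrix, we give a lower bound for trace estimation that applies to adaptive offline algorithms (Theorem~\ref{thm:lower}). It matches our leading term up to an absolute constant when the failure probability is measured per step, or when $\delta\le1/m$.
\end{enumerate}

\textbf{Related Work.}
\citet{dm} introduced dynamic trace estimation and gave bounds in terms of $m$ times the largest step. \citet{wzz} treated Schatten norms and proved lower bounds for the worst sequence with a given step size. The closest work is \citet{gks}, whose path-length bound is the strongest we know of in the literature and whose framework we adopt.

Our estimator is a multilevel control variate \citep{giles} on nested samples \citep{pwg}. Building control variates from other members of a parametrized family is due to \citet{bl}, and \citet{vngp} give a multilevel reduced-basis method. When all the models and their covariances are known in advance, the best linear estimator and its sample allocation can be found by convex programming \citep{su,cww}. We must instead allocate samples online, and we identify the resulting cost. The quantity $\Gamma$ is a squared factorization norm that also describes optimal Gaussian noise in differential privacy \citep{nt}. There, \citet{ntu} compute factorizations online that are within logarithmic factors of the related $\gamma_2$ norm.

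We draw budgets using the online ridge leverage scores of \citet{cmp}, and we use their log-determinant argument. Our choice of weights follows the online primal-dual method \citep{bn}, with the square-root potential familiar from AdaGrad \citep{dhs}. Lemma~\ref{lem:residual} is an analogue, for independent online sampling, of the expected-projection formula for determinantal sampling \citep{dkm}.

\section{The dynamic estimation problem}

Let $L:V\to\R$ be a linear map on a real vector space. A sequence $v_1,\dots,v_m\in V$, fixed in advance, is revealed one element at a time. After $v_i$ arrives we must output $\tilde L_i$, and we \emph{succeed} if $|\tilde L_i-L(v_i)|\le\epsilon$ for all $i\in[m]$. Only queries are counted as cost. Throughout, $\epsilon\in(0,1)$, $\delta\in(0,\frac12)$, and
\[
v_0=0,\qquad\alpha_i=\|v_i-v_{i-1}\|,\qquad S=\textstyle\sum_{i=1}^m\alpha_i .
\]

\citet{gks} assume an unbiased estimator $\mathcal E(v,k)$ of $L(v)$ with budget $k$ that is \emph{norm-concentrated}: it is sub-exponential with parameters $(c_1\|v\|/\sqrt k,\ (c_2\|v\|+c_3)/k)$, in the sense of Appendix~\ref{sec:prelim}. Their Theorem~1 states that if $\|v_i\|\le1$ and the $\alpha_i$ are known, one can succeed w.p.\ $\ge1-\delta$ with total budget
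\begin{equation}\label{eq:gks}
\BigO\left(\left(\Big(\frac{c_1^2}{\epsilon^2}+\frac{c_2}\epsilon\Big)S+\frac{c_3m}\epsilon\right)\log\frac m\delta+|\{i:\alpha_i\ne0\}|\right).
\end{equation}
In all of their applications, the norm comes from an inner product and $\mathcal E(v,k)$ averages $k$ independent copies of an estimator of the following kind.

\begin{definition}[Linear Estimator]
A \textbf{linear estimator} of $L$ is a random linear map $\xi:V\to\R$ with $\Exp\,\xi(v)=L(v)$ for all $v$. Independent copies of $\xi$ are called \textbf{probes}. One \textbf{query} evaluates one probe at one element $v_i$.
\end{definition}

Norm-concentration implies $\Var\xi(v)\le c_1^2\|v\|^2$. When only the variance matters we take $c_1=1$, which amounts to rescaling $\epsilon$.

Except in Theorem~\ref{thm:normed}, the norm comes from an inner product. We allow it to be semidefinite. Operators then act on the Euclidean space obtained from the span of the sequence by factoring out null vectors, and a ``nearest point'' is any minimizer of the distance. We write $u^\top v$ for $\langle u,v\rangle$ and $vv^\top$ for the operator $x\mapsto\langle v,x\rangle v$.

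\begin{definition}[Ellipsoid Size]
The \textbf{ellipsoid size} of the sequence is $\Gamma=\Gamma(v)=\min\{\tr M:M\succeq v_iv_i^\top\ \forall i\}$. It depends only on the Gram matrix $G=(v_i^\top v_j)_{i,j}$, so we also write $\Gamma(G)$.
\end{definition}

Enlarging the ambient space does not change $\Gamma$, since $M$ can be compressed to the span. An equivalent form is
\begin{equation}\label{eq:frame}
\Gamma=\min\Big\{\sum_j\|h_j\|^2:\ \text{each }v_i=\sum_jc_{ij}h_j\text{ with }\sum_jc_{ij}^2\le1\Big\}.
\end{equation}
Indeed, given the $h_j$, the operator $M=\sum_jh_jh_j^\top$ is feasible by Cauchy--Schwarz. Given $M$, the columns of $M^{1/2}$ serve as the $h_j$.

\begin{lemma}[Properties of the Ellipsoid Size]\label{lem:gamma}
Suppose $\|v_i\|\le D$ for all $i$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Gamma\le2DS$, $\ \Gamma\le\sum_i\|v_i\|^2$, and $\Gamma\le D^2\dim\operatorname{span}\{v_i\}$.
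\item For two sequences $u,w$ we have $\Gamma(u+w)\le2\Gamma(u)+2\Gamma(w)$.
\item If $(h_j)$ is optimal in \eqref{eq:frame} and $\Pi$ is linear, then $\Gamma(\Pi v)\le\sum_j\|\Pi h_j\|^2$.
\item For $y_1,\dots,y_m\ge0$ we have $\tr\big[(\sum_iy_iv_iv_i^\top)^{1/2}\big]\le(\Gamma\sum_iy_i)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $\Delta_i=v_iv_i^\top-v_{i-1}v_{i-1}^\top=(v_i-v_{i-1})v_i^\top+v_{i-1}(v_i-v_{i-1})^\top$ has nuclear norm at most $2D\alpha_i$. Since $v_iv_i^\top=\sum_{j\le i}\Delta_j$, the choice $M=\sum_j(\Delta_j^2)^{1/2}$ is feasible. For the other two bounds take $M=\sum_iv_iv_i^\top$ and $M=D^2I$.
(b) Use $(u_i+w_i)(u_i+w_i)^\top\preceq2u_iu_i^\top+2w_iw_i^\top$.
(c) Apply $\Pi$ to the representations in \eqref{eq:frame}.
(d) The left side is the nuclear norm of the matrix with columns $\sqrt{y_i}\,v_i$. By \eqref{eq:frame} this matrix is a product $HC$ with $\|H\|_F^2=\Gamma$ and $\|C\|_F^2\le\sum_iy_i$, so its nuclear norm is at most $\|H\|_F\|C\|_F$.
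\end{proof}

For $D=1$, parts (a) and (b) give $\Gamma\le2\dim U+2\sum_i\dist(v_i,U)^2$ for every subspace $U$. Thus motion inside $U$ is paid for once, however long it continues.

\begin{table}[t]
\centering
\caption{Query bounds for sequences in the unit ball, omitting constants and a factor $\log\frac m\delta$. In the last row $\Gamma_\xi$ is the ellipsoid size under the covariance of the estimator. Both $\Gamma$ and $\Gamma_\xi$ are $\BigO(S)$.}
\medskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Result}&\textbf{Given}&\textbf{Estimator}&\textbf{Cost}\\
\midrule
\citet{gks}&step sizes&norm-concentrated&$S/\epsilon^2+c_3m/\epsilon+m$\\
Theorem~\ref{thm:known}&inner products&bounded variance&$(1+\Gamma)/\epsilon^2+m$\\
Theorem~\ref{thm:sketch}&a norm sketch&linear, bounded variance&$(1+\Gamma)/\epsilon^2+m\sqrt{1+\Gamma}/\epsilon$\\
Theorem~\ref{thm:normed}&nothing&linear, norm-concentrated&$\Gamma_\xi/\epsilon^2+\tilde\BigO(m^{3/2}/\epsilon)$\\
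\bottomrule
\end{tabular}
\end{table}

\subsection{Dynamic estimation with known inner products}

Suppose that at time $i$ we are told $v_i^\top v_j$ for $j\le i$. As with step sizes, upper bounds suffice. If we are told the rows of a matrix $G$ that dominates the Gram matrix in the semidefinite order, we work with formal combinations $\sum_ix_iv_i$ and give them squared norm $x^\top Gx$.

Algorithm~\ref{alg:main} fixes a list of $N$ probes and evaluates $v_i$ on a prefix of the list. On each remaining probe it substitutes the best approximation of $v_i$ by elements on which that probe was already evaluated. The length $k_i$ of the prefix is random. Occasionally an element receives many more queries than it needs, and later elements benefit from them. The parameter $b$ is a minimum budget, and it equals $1$ except in Theorem~\ref{thm:sketch}.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{EllipsoidTrack (one run)}\label{alg:main}
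\KwIn{sequence $v_1,\dots,v_m$ with its inner products, integers $N\ge2$ and $b\ge1$}
draw probes $\xi_1,\dots,\xi_N$; set $\Sigma_0\gets0$ and $\lambda_s\gets s(s+1)$\;
\For{$i=1,\dots,m$}{
$\tau_{i,s}\gets v_i^\top(\lambda_sI+\Sigma_{i-1})^{-1}v_i$ for $s\in[N-1]$\tcp*{ridge scores}
$y_i\gets\min\big\{y\ge0:\sum_{s=1}^{N-1}\frac{\tau_{i,s}}{1+y\tau_{i,s}}\le\frac1N\big\}$; \ $\Sigma_i\gets\Sigma_{i-1}+y_iv_iv_i^\top$\tcp*{weight}
draw $k_i\in[N]$ with $\Prob[k_i>s]=\frac{y_i\tau_{i,s}}{1+y_i\tau_{i,s}}$ for $s\in[N-1]$\tcp*{budget}
\For{$s=1,\dots,N$}{
\lIf{$s\le\max\{k_i,b\}$}{query and store $\xi_s(v_i)$, and set $w_{i,s}\gets v_i$}
\lElse{$w_{i,s}\gets$ a nearest point to $v_i$ in $\operatorname{span}\{v_j:j<i,\ k_j\ge s\}$}
}
$w_{i,N+1}\gets0$; \ $u_{i,j}\gets\sum_{s=j}^N\frac1s(w_{i,s}-w_{i,s+1})$ for $j\in[N]$\;
output $\hat L_i\gets\sum_{j=1}^N\xi_j(u_{i,j})$\tcp*{from stored values}
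}
\end{algorithm}

The weight $y_i$ exists because the sum defining it is continuous and nonincreasing in $y$ and tends to zero. The law of $k_i$ is valid because $\tau_{i,s}$ is nonincreasing in $s$. Finally, $u_{i,j}$ is a known combination of elements on which $\xi_j$ has been evaluated, so $\hat L_i$ needs no further queries. From now on let $R=2\lceil\log_2\frac{4m}\delta\rceil+1$.

\begin{theorem}[Dynamic Sample Complexity, known inner products]\label{thm:known}
Suppose $\|v_i\|\le1$ for all $i$, and let $\xi$ be a linear estimator with $\Var\xi(v)\le\|v\|^2$ for all $v$. Let $\tilde L_i$ be the median of the outputs of $R$ independent runs of Algorithm~\ref{alg:main} with $N=\lceil16/\epsilon^2\rceil$ and $b=1$. Then w.p.\ $\ge1-\delta$ the method succeeds and its total number of queries is
\begin{equation}\label{eq:main}
\BigO\left(\left(\frac{1+\Gamma}{\epsilon^2}+m\right)\log\frac m\delta\right).
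\end{equation}
The expected number of queries is at most $R(\pi^2N\Gamma+m)$, and $v_i$ is queried only at time $i$.
\end{theorem}

Since $\Gamma\le2S$, this recovers the leading term of \eqref{eq:gks}. The added $1$ is absent in expectation, and it is absorbed whenever some element has norm $\Omega(1)$. For a sequence moving at speed $\alpha$ in a $d$-dimensional subspace, the coefficient of $\epsilon^{-2}$ drops from $m\alpha$ to $d$. The proof rests on the next lemma, which bounds the approximation error at one position in the list of probes.

\begin{lemma}[Expected Residual]\label{lem:residual}
Fix $\lambda>0$ and $y_1,\dots,y_m\ge0$. Let $\Sigma_i=\sum_{j\le i}y_jv_jv_j^\top$ and $\tau_i=v_i^\top(\lambda I+\Sigma_{i-1})^{-1}v_i$. Keep each $v_i$ independently with probability $p_i=y_i\tau_i/(1+y_i\tau_i)$, and let $W_i$ be the span of those kept among $v_1,\dots,v_i$. Then for every $i$ and every fixed $x$,
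\[
\Exp\dist(x,W_i)^2\le x^\top B_ix,\qquad\text{where }B_i=\lambda(\lambda I+\Sigma_i)^{-1}.
\]
\end{lemma}

\begin{proof}
We induct on $i$, for all $x$ at once. For $i=0$ both sides equal $\|x\|^2$. If $p_i=0$ then neither side changes at step $i$. Otherwise write $B=B_{i-1}$ and $v=v_i$, and let $c=v^\top Bx/v^\top Bv$, which is not random. If $v$ is kept then $\dist(x,W_i)\le\dist(x-cv,W_{i-1})$. The decision to keep $v$ is independent of $W_{i-1}$, so
\[
\Exp\dist(x,W_i)^2\le(1-p_i)\,x^\top Bx+p_i\,(x-cv)^\top B(x-cv)
=x^\top Bx-p_i\frac{(v^\top Bx)^2}{v^\top Bv}.
\]
We have $B_i^{-1}=B^{-1}+\frac{y_i}\lambda vv^\top$ and $v^\top Bv=\lambda\tau_i$. The Sherman--Morrison formula therefore gives
\[
B_i=B-\frac{y_i/\lambda}{1+y_i\tau_i}Bvv^\top B=B-p_i\frac{Bvv^\top B}{v^\top Bv},
\]
which completes the induction.
\end{proof}

\begin{lemma}[One Run]\label{lem:run}
For any input to Algorithm~\ref{alg:main}, the budgets $k_i$ are independent, $\sum_ju_{i,j}=v_i$, and
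\begin{equation}\label{eq:run}
\Exp\sum_{j=1}^N\|u_{i,j}\|^2\le\frac{1+\|v_i\|^2}N\quad\text{for each }i,
\qquad
\Exp\sum_{i=1}^m(k_i-1)\le\pi^2N\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $\tau_{i,s}$ and $y_i$ depend only on the Gram matrix, so the budgets are independent. Fix $i$ and drop it from $w_{i,s}$ and $u_{i,j}$. The term with index $s$ occurs in $s$ of the vectors $u_j$, so $\sum_ju_j=w_1-w_{N+1}=v_i$.

The vector $w_s$ is a nearest point to $v_i$ in the span of the elements on which $\xi_s$ has been evaluated by the end of step $i$. These spans decrease with $s$. Hence the differences $w_s-w_{s+1}$ are mutually orthogonal, and $\|w_s-w_{s+1}\|^2=d_{s+1}-d_s$ for $d_s=\|v_i-w_s\|^2$. Using $d_1=0$ and $d_{N+1}=\|v_i\|^2$,
\[
\sum_{j=1}^N\|u_j\|^2=\sum_{s=1}^N\frac{d_{s+1}-d_s}s=\frac{\|v_i\|^2}N+\sum_{s=1}^{N-1}\frac{d_{s+1}}{\lambda_s}.
\]
For each $s<N$, apply Lemma~\ref{lem:residual} with $\lambda=\lambda_s$, keeping $v_j$ when $k_j>s$. Every kept element is evaluated by $\xi_{s+1}$, so
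\[
\frac{\Exp\,d_{s+1}}{\lambda_s}\le v_i^\top(\lambda_sI+\Sigma_i)^{-1}v_i=\frac{\tau_{i,s}}{1+y_i\tau_{i,s}}.
\]
These terms sum to at most $1/N$ by the choice of $y_i$, which proves the first bound.

For the second, let $Y=\sum_iy_i$. Either $y_i=0$ or the constraint defining $y_i$ is tight. In both cases
\[
\Exp(k_i-1)=\sum_{s=1}^{N-1}\frac{y_i\tau_{i,s}}{1+y_i\tau_{i,s}}=\frac{y_i}N .
\]
Now use $\frac t{1+t}\le\log(1+t)$ and $1+y_i\tau_{i,s}=\det(\lambda_sI+\Sigma_i)/\det(\lambda_sI+\Sigma_{i-1})$, and sum over $i$. With $\mu$ ranging over the eigenvalues of $\Sigma_m$,
\[
\frac YN\le\sum_{s=1}^{N-1}\log\det\Big(I+\frac{\Sigma_m}{\lambda_s}\Big)
\le\sum_\mu\int_0^\infty\log\Big(1+\frac\mu{t^2}\Big)dt
=\pi\tr\Sigma_m^{1/2}\le\pi\sqrt{\Gamma Y},
\]
where the last step is Lemma~\ref{lem:gamma}(d). Thus $Y/N\le\pi^2N\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
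Condition on the budgets of one run. The $u_{i,j}$ are then fixed and the probes are independent, so $\hat L_i$ has mean $L(v_i)$ and variance at most $\sum_j\|u_{i,j}\|^2$. By \eqref{eq:run}, $\Exp(\hat L_i-L(v_i))^2\le2/N\le\epsilon^2/8$. A run therefore errs by more than $\epsilon$ at time $i$ w.p.\ $\le\frac18$. By Lemma~\ref{lem:amplify}(a) and a union bound, all medians are accurate except w.p.\ $m2^{-R/2}\le\frac\delta4$.

The number of queries is $Rm+X$, where $X$ is a sum of independent variables in $[0,N]$ with $\Exp X\le\pi^2RN\Gamma$. By Lemma~\ref{lem:amplify}(b), $X\le2\pi^2RN\Gamma+N\log\frac2\delta$ except w.p.\ $\frac\delta2$.
\end{proof}

\textbf{Estimators that are not linear.}
The bound \eqref{eq:main} also holds for any unbiased $\mathcal E$ with $\Var\mathcal E(u,1)\le\|u\|^2$, if we count calls $\mathcal E(u,1)$ on linear combinations $u$ of the elements seen so far. To see this, construct each probe as the run proceeds. Suppose $\xi_s$ is defined on a subspace $W$, initially $\{0\}$, and $\xi_s(v_i)$ is requested for some $v_i\notin W$. Let $w$ be a nearest point to $v_i$ in $W$, set $\xi_s(v_i-w)=\mathcal E(v_i-w,1)$ with fresh randomness, and extend linearly. Given the budgets, $\xi_s$ is then defined by independent estimates on an orthogonal basis of its domain. So the probes are independent and unbiased, and they satisfy the variance bound wherever they are used. This is all that the proof requires.

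\subsection{Dynamic estimation with unknown inner products}

To learn step sizes, \citet{gks} use an \emph{auto-concentrated} estimator of the squared norm. Their example, Hutchinson's estimator of the squared Frobenius norm, is the squared length of a linear sketch, so it estimates inner products as well.

\begin{definition}[Auto-Concentrated Sketch]
An \textbf{auto-concentrated sketch} is a family of random linear maps $\Pi_r$ from $V$ to Euclidean spaces such that computing $\Pi_rv_i$ costs $r$ queries and, for every $v$, the variable $\|\Pi_rv\|^2$ has mean $\|v\|^2$ and is sub-exponential with parameters $(a_1\|v\|^2/\sqrt r,\ a_2\|v\|^2/r)$. We treat $a_1,a_2$ as constants.
\end{definition}

\begin{theorem}[Dynamic Sample Complexity, unknown inner products]\label{thm:sketch}
Let the sequence and $\xi$ be as in Theorem~\ref{thm:known}, but suppose we have an auto-concentrated sketch in place of the inner products. There is an online method that queries $v_i$ only at time $i$ and, w.p.\ $\ge1-\delta$, succeeds with a total number of queries
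\begin{equation}\label{eq:sketch}
\BigO\left(\left(\frac{1+\Gamma}{\epsilon^2}+\frac{m\sqrt{1+\Gamma}}\epsilon\right)\log\frac m\delta\right).
\end{equation}
It needs no knowledge of $\Gamma$, and it uses $m$ only inside logarithms.
\end{theorem}

By the AM--GM inequality, \eqref{eq:sketch} is also $\BigO((\frac{1+\Gamma}{\epsilon^2}+m^2)\log\frac m\delta)$, so the overhead can be bounded independently of $\epsilon$. The sketch will be too small to preserve the whole span of the sequence. This is harmless: once every element gets a minimum budget, few elements exceed it, and the algorithm only forms sparse combinations.

\begin{proof}
Let $N=\lceil96/\epsilon^2\rceil$. We work in phases with guesses $g=1,4,16,\dots$. For each guess, set
\[
b=\lceil\sqrt{gN}\rceil,\qquad r=\lceil Cb\log(2m/\delta)\rceil
\]
for a large constant $C$, and draw an independent sketch $\Pi=\Pi_r$. During the phase we sketch each arriving element. We output the median of $R$ fresh runs of Algorithm~\ref{alg:main} with parameters $N,b$ and the inner product with squared norm $\|v\|_\Pi^2=\frac23\|\Pi v\|^2$. If an element would raise the ellipsoid size of the phase above $g$, as measured in $\|\cdot\|_\Pi$, it is not passed to these runs and instead starts the next phase.

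Let $(h_j)$ be optimal in \eqref{eq:frame} for the whole sequence. Call $\Pi$ \emph{good} if
\begin{enumerate}[label=(\roman*)]
\item $\frac13\|u\|^2\le\|u\|_\Pi^2\le\|u\|^2$ for every combination $u$ of at most $q=160b$ elements, and
\item $\sum_j\|h_j\|_\Pi^2\le\Gamma$.
\end{enumerate}
For (i) we use the usual net argument for restricted isometries. These combinations lie in at most $m^q$ subspaces of dimension at most $q$. By Lemma~\ref{lem:standard}(b), it suffices that $|\|\Pi u\|^2-1|\le\frac14$ at $9^q$ unit vectors in each subspace. By Lemma~\ref{lem:standard}(a), this fails w.p.\ $\le2(9m)^qe^{-cr}$ for a constant $c>0$. For (ii), which is trivial if $\Gamma=0$, note that $\frac1\Gamma\sum_j\|\Pi h_j\|^2$ is a convex combination of the variables $\|\Pi h_j\|^2/\|h_j\|^2$. By the same lemma it exceeds $\frac32$ w.p.\ $\le2e^{-cr}$. So for large $C$, each sketch is good except w.p.\ $\frac\delta{4m}$.

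Let $g^*\le4\max\{1,\Gamma\}$ be the first guess with $g^*\ge\Gamma$. Since $\Gamma\le m$, there are at most $m$ guesses up to $g^*$, and all their sketches are good except w.p.\ $\frac\delta4$. Fix such sketches, which also fixes the phases. By (ii) and Lemma~\ref{lem:gamma}(c), the guess never exceeds $g^*$. By (i), $\|v_i\|_\Pi\le1$, so no phase is empty and each element is sketched at most twice.

Consider one run in the phase with guess $g$. By \eqref{eq:run}, the expected number of elements with $k_j>b$ is at most $\pi^2Ng/b\le\pi^2b$. So w.p.\ $\ge\frac{15}{16}$ there are at most $16\pi^2b<q-1$ of them. Each $u_{i,j}$ is a combination of these elements and $v_i$. For such budgets, (i) bounds the conditional variance of $\hat L_i$ by $3\sum_j\|u_{i,j}\|_\Pi^2$. The conditional mean is still $L(v_i)$, so \eqref{eq:run} gives
\[
\Prob\big[|\hat L_i-L(v_i)|>\epsilon\big]\le\frac1{16}+\frac6{N\epsilon^2}\le\frac18 .
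\]
As before, all medians are accurate except w.p.\ $\frac\delta4$.

Sketches and minimum budgets cost $\BigO(m\sqrt{g^*N}\log\frac m\delta)$ queries. The remaining queries number at most the sum of $k_i-1$ over all runs and phases. This is a sum of independent variables in $[0,N]$ with mean at most $\pi^2RN\sum_{g\le g^*}g=\BigO(RNg^*)$. Lemma~\ref{lem:amplify}(b), with failure probability $\frac\delta2$, now gives \eqref{eq:sketch}.
\end{proof}

We can also do without the sketch, and without an inner-product norm. A linear estimator supplies its own semidefinite inner product, $\operatorname{Cov}(\xi(u),\xi(v))$. Let $\Gamma_\xi$ be the ellipsoid size with respect to it.

\begin{theorem}[Dynamic Sample Complexity, general norms]\label{thm:normed}
Let $V$ be any normed space and suppose $\|v_i\|\le1$ for all $i$. Let $\mathcal E$ be norm-concentrated with constants $c_1,c_2,c_3$, and suppose $\xi=\mathcal E(\cdot,1)$ is a linear estimator. Then $\Gamma_\xi\le2c_1^2S$. There is an online method, given no step sizes or inner products, that queries $v_i$ only at time $i$, succeeds w.p.\ $\ge1-\delta$, and makes
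\[
\BigO\left(\left(\frac{\Gamma_\xi}{\epsilon^2}+\frac{m^{3/2}}\epsilon\log^3\frac{2m}\epsilon\right)\log\frac m\delta\right)
\]
queries in expectation. The hidden constant depends only on $c_1,c_2,c_3$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:gamma}(a) and $\Var\xi(v)\le c_1^2\|v\|^2$. Let $\eta=\epsilon\sqrt m$. If $\eta>1$, then estimating each element separately costs $\BigO(\frac m{\epsilon^2}\log\frac m\delta)$, which is within the bound. So assume $\eta\le1$. We describe one run, and we output the median of $R$ independent runs.

For two probes $\xi,\xi'$, define $z\in\R^m$ by $z_i=(\xi(v_i)-\xi'(v_i))/\sqrt2$. Then $G=\Exp zz^\top$ is the covariance matrix of the $\xi(v_i)$. Let $\bar z=z\,1_{\|z\|_\infty\le T}$ with $T=C\log\frac{2m}\epsilon$, and let $\bar G=\Exp\bar z\bar z^\top\preceq G$. The $z_i$ are centered and sub-exponential with constant parameters, so for large $C$,
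\[
\tr(G-\bar G)\le\big(\Exp\|z\|_2^4\big)^{1/2}\,\Prob[\|z\|_\infty>T]^{1/2}\le\BigO(m)\,(2me^{-cT})^{1/2}\le\eta .
\]
Hence $G\preceq Q:=\bar G+\eta I$. The random matrix $Q^{-1/2}(\bar z\bar z^\top+\eta I)Q^{-1/2}$ has mean $I$ and norm at most $K=1+mT^2/\eta$. Let $\hat G$ be the average of $r=\lceil8K\log(16m)\rceil$ independent copies of $zz^\top$. Since $zz^\top\succeq\bar z\bar z^\top$, Lemma~\ref{lem:standard}(c) shows that w.p.\ $\ge\frac{15}{16}$,
\begin{equation}\label{eq:pilot}
G\preceq Q\preceq G':=2(\hat G+\eta I).
\end{equation}
Spending $2r$ queries on each element reveals the leading $i\times i$ block of $G'$ at time $i$. Run Algorithm~\ref{alg:main} on formal combinations with Gram matrix $G'$, using fresh probes, $b=1$ and $N=\lceil16(3+2c_1^2)/\epsilon^2\rceil$. Under \eqref{eq:pilot} we have $\Var\xi(\sum_ix_iv_i)\le x^\top G'x$. Also $\Exp G'_{ii}\le2c_1^2+2$. By \eqref{eq:run}, the run errs at time $i$ w.p.\ at most $\frac1{16}+(1+\Exp G'_{ii})/(N\epsilon^2)\le\frac18$, as required.

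It remains to bound the cost. The matrix $\hat G$ is the Gram matrix of the images of the $v_i$ under a random linear map $\Pi$ with $\Exp\|\Pi v\|^2=\Var\xi(v)$. This map vanishes almost surely on the null vectors of the span, so Lemma~\ref{lem:gamma}(c) gives $\Exp\Gamma(\hat G)\le\Gamma_\xi$. Next, $G'$ is the Gram matrix of the vectors $\sqrt2\,(\Pi v_i,\sqrt\eta\,e_i)$, so parts (a) and (b) give $\Gamma(G')\le4\Gamma(\hat G)+4\eta m$. One run thus makes at most $2mr+m+4\pi^2N(\Gamma_\xi+\eta m)$ queries in expectation. Substituting $r$, $N$ and $\eta$ finishes the proof.
\end{proof}

\textbf{Taking the better bound.}
Our lower-order terms can exceed \eqref{eq:gks} on very stable sequences. If past elements can be queried, as in \citet{gks}, two methods can be combined at a constant factor times the smaller cost. Let each work through the sequence at its own pace, and always advance the one that has spent less. At time $i$, pause as soon as either has produced its $i$th estimate, and output that estimate. Neither method outspends the other by more than one unit of budget, and the failure probabilities add.

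\section{Application: Dynamic estimation of matrix properties}

Let $V=\R^{n\times n}$ with the Frobenius inner product, and let $L=\tr$. For a Rademacher vector $g$, Hutchinson's estimator $\xi(A)=g^\top Ag$ is linear and costs one matrix-vector product (MVP). Its variance is $\sum_{j<l}(A_{jl}+A_{lj})^2\le2\|A\|_F^2$. For independent Rademacher vectors $g_1,\dots,g_r$, let $\Pi_rA=r^{-1/2}[Ag_1,\dots,Ag_r]$. Then $\|\Pi_rA\|_F^2$ is Hutchinson's estimator of $\tr(A^\top A)$, which is auto-concentrated by \citet[Section~3]{gks}.

\begin{corollary}[Dynamic Trace Estimation, unknown inner products]\label{cor:trace}
Let $\|A_i\|_F\le1$ for $i\in[m]$. With no further information, one can estimate all traces online to accuracy $\epsilon$, w.p.\ $\ge1-\delta$, using a number of MVPs bounded by \eqref{eq:sketch}. Each MVP is with the current matrix. If past matrices can be queried, one can alternatively achieve
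\[
\BigO\left(\left(\frac{1+\Gamma}{\epsilon^2}+\frac{S\sqrt{1+\Gamma}}{\epsilon^{3/2}}+m\right)\log\frac m\delta\right).
\]
\end{corollary}

Under the same assumptions, \citet[Corollary~3]{gks} use $\BigO((\frac S{\epsilon^2}+m)\log\frac m\delta)$ MVPs. The second bound shows that the gain persists for long sequences with tiny steps.

\begin{proof}
The first bound is Theorem~\ref{thm:sketch}. For the second, sketch the differences $A_i-A_{i-1}$. By Lemma~\ref{lem:standard}(a), $\BigO(m\log\frac m\delta)$ MVPs give estimates $\tilde\alpha_i\in[\alpha_i,2\alpha_i]$ for all $i$, except w.p.\ $\frac\delta3$. Fix such estimates and let $\rho=\sqrt\epsilon$. Time $0$ is a \emph{checkpoint}, and so is each time at which the sum of the $\tilde\alpha_i$ since the previous checkpoint exceeds $\rho$. There are at most $2S/\rho$ checkpoints after time $0$, and their ellipsoid size is at most $\Gamma$. Apply the first bound to them with accuracy $\frac\epsilon2$ and failure probability $\frac\delta3$.

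Let $E_i$ be $A_i$ minus the matrix at the latest checkpoint at or before $i$. Then $\|E_i\|_F\le\rho$. The sequence $E_i$ has path length at most $2S$, since each return to zero is no longer than the steps taken since the previous checkpoint. Apply the cited corollary to $E_i/\rho$ with accuracy $\frac\epsilon{2\rho}$ and failure probability $\frac\delta3$. This costs $\BigO((\rho S/\epsilon^2+m)\log\frac m\delta)$ MVPs and estimates each $\tr E_i$ within $\frac\epsilon2$. Add the two estimates.
\end{proof}

\subsection{Traces of matrix powers}

\begin{corollary}[Traces of Matrix Powers, unknown inner products]
Let $\|A_i\|_F\le1$, let $p\ge1$ be an integer, and set $\Gamma_p=\min\{\Gamma^p,2pS,m\}$. One can estimate all $\tr(A_i^p)$ online to accuracy $\epsilon$, w.p.\ $\ge1-\delta$, with $\BigO\big(p\big(\frac{1+\Gamma_p}{\epsilon^2}+\frac m\epsilon\sqrt{1+\Gamma_p}\big)\log\frac m\delta\big)$ MVPs.
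\end{corollary}

\begin{proof}
We have $\|A_i^p\|_F\le1$, and a product with $A_i^p$ costs $p$ MVPs. By Corollary~\ref{cor:trace} it suffices to bound the ellipsoid size of the powers by $\Gamma_p$. The bounds $2pS$ and $m$ follow from Lemma~\ref{lem:gamma}(a) and the telescoping estimate $\|A_i^p-A_{i-1}^p\|_F\le p\alpha_i$. For the remaining bound, write $A_i=\sum_jc_{ij}H_j$ as in \eqref{eq:frame} and expand $A_i^p$ in the products $H_{j_1}\cdots H_{j_p}$. The squared coefficients sum to $(\sum_jc_{ij}^2)^p\le1$. By submultiplicativity, the squared norms of the products sum to at most $\Gamma^p$.
\end{proof}

\subsection{Optimality for every Gram matrix}

We now show that $\Gamma$ cannot be replaced by a smaller function of the Gram matrix. An algorithm here may be randomized and adaptive, and it has access to all the matrices from the start. In one MVP it may obtain $(\sum_ia_iA_i)x$ for any $a\in\R^m$ and $x\in\R^n$.

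\begin{theorem}[Lower Bound]\label{thm:lower}
Let $G\ne0$ be a positive semidefinite $m\times m$ matrix and let $\delta\le\frac1{16}$. There is an $n_0=n_0(G,\epsilon,\delta)$ such that the following holds for $n\ge n_0$. Suppose an algorithm makes at most $T\ge1$ MVPs. Suppose that for all $A_1,\dots,A_m\in\R^{n\times n}$ whose Gram matrix lies between $\frac12G$ and $G$ in the semidefinite order, and for each $i$, it estimates $\tr A_i$ within $\epsilon$ w.p.\ $\ge1-\delta$. Then
\[
T\ge\frac{\Gamma(G)}{64\epsilon^2}\log\frac1{8\delta}.
\]
\end{theorem}

As in the static lower bound of \citet{wzz}, the hard inputs are Gaussian. The additional step is to read off an enclosing ellipsoid from the information that the algorithm collects.

\begin{proof}
Let $v_1,\dots,v_m\in\R^d$ have Gram matrix $G$, and let $\ell=\log\frac1{8\delta}$. Take independent $n\times n$ matrices $Z_1,\dots,Z_d$ with i.i.d.\ standard Gaussian entries. For $\theta\in\R^d$ define
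\[
H_j=\frac3{4n}(Z_j+\theta_jI),\qquad A_i=\sum_{j=1}^dv_{ij}H_j .
\]
As $n\to\infty$, the Gram matrix of $H_1,\dots,H_d$ tends in probability to $\frac9{16}I$, uniformly over bounded sets of $\theta$. Also, $\tr A_i$ is Gaussian with mean $\frac34v_i^\top\theta$ and variance at most $\|v_i\|^2/n$. So we can choose $n_0$ such that, whenever $\|\theta\|^2\le2\ell d$, the following holds w.p.\ $\ge1-\delta$: the Gram matrix of the $A_i$ lies between $\frac12G$ and $G$, and every trace is within $\epsilon$ of its mean. Let $P_\theta$ be the law of the algorithm's coins and observations. For such $\theta$, its $i$th estimate satisfies
\begin{equation}\label{eq:test}
P_\theta\big[|\tilde L_i-\tfrac34v_i^\top\theta|\le2\epsilon\big]\ge1-2\delta .
\end{equation}

Up to scaling, each MVP is a special case of the following query. Choose $U\in\R^{n\times d}$ and receive
\[
Z\operatorname{vec}(U)+U\theta,\qquad\text{where }Z=[Z_1,\dots,Z_d]\in\R^{n\times nd}.
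\]
The response is linear in $U$. By Gram--Schmidt we may thus assume that each query $U_t$ is zero, or has unit Frobenius norm and is orthogonal to the earlier queries. Given the coins and the earlier responses, $Z$ restricted to the orthogonal complement of the earlier queries is still standard Gaussian. This follows from rotational invariance by induction on $t$. So the response to a nonzero $U_t$ has conditional law $\mathcal N(U_t\theta,I_n)$, and the chain rule gives
\[
\KL(P_0\,\|\,P_\theta)=\frac12\Exp_0\sum_{t=1}^T\|U_t\theta\|^2\le\frac12\theta^\top M\theta,
\qquad M:=\Exp_0\sum_{t=1}^TU_t^\top U_t+\frac TdI .
\]
Note that $M\succeq I/d$ and $\tr M\le2T$.

Fix $i$ with $v_i\ne0$ and let $\theta=8\epsilon M^{-1}v_i/(v_i^\top M^{-1}v_i)$, so that $\frac34v_i^\top\theta=6\epsilon$. Suppose that $\theta^\top M\theta<2\ell$. Then $\|\theta\|^2\le2\ell d$, so \eqref{eq:test} applies to both $0$ and $\theta$. Together with Lemma~\ref{lem:standard}(d), it gives
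\[
4\delta\ge P_0[\tilde L_i>3\epsilon]+P_\theta[\tilde L_i\le3\epsilon]\ge\tfrac12e^{-\KL(P_0\|P_\theta)}>\tfrac12e^{-\ell}=4\delta,
\]
a contradiction. Hence $64\epsilon^2/(v_i^\top M^{-1}v_i)=\theta^\top M\theta\ge2\ell$, which says that $v_iv_i^\top\preceq\frac{32\epsilon^2}\ell M$. This holds for every $i$, so $\Gamma(G)\le\frac{32\epsilon^2}\ell\tr M\le64\epsilon^2T/\ell$.
\end{proof}

\begin{corollary}[Complexity of Dynamic Trace Estimation]
Let $G\succeq0$ be known, with $\max_iG_{ii}=1$. Let $\delta\le\frac1{16}$, $\epsilon^2\le\Gamma(G)/m$ and $n\ge n_0$. On the class of sequences with Gram matrix $\preceq G$, estimating each trace within $\epsilon$ w.p.\ $\ge1-\delta$ takes $\Theta(\frac{\Gamma(G)}{\epsilon^2}\log\frac1\delta)$ MVPs, both online and offline. If also $\delta\le1/m$, the same is true of estimating all traces simultaneously.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use the method of Theorem~\ref{thm:known} with Gram matrix $G$, halting if its cost bound is exceeded. Here $\Gamma(G)\ge1$ and $m\le\Gamma(G)/\epsilon^2$. A per-step guarantee needs no union bound over $i$, so $\BigO(\log\frac1\delta)$ runs suffice. If $\delta\le1/m$ then $\log\frac m\delta\le2\log\frac1\delta$.
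\end{proof}

The theorem also shows that upper bounds on distances cannot give our result. By a standard packing bound, there are $m$ unit vectors in dimension $\BigO(\log m)$ with all pairwise distances at least $1$. For them $\Gamma=\BigO(\log m)$. Their norms and pairwise distances dominate those of every sequence with Gram matrix $\preceq\frac12I$, and $\Gamma(\frac12I)=\frac m2$. So any dimension-free guarantee that is monotone in the norms and pairwise distances must charge these vectors $\Omega(m/\epsilon^2)$.

\section{Application: Dynamic estimation of linear functionals}

Let $L(f)=\Exp_{X\sim P}f(X)$ for square-integrable $f$, with the inner product of $L^2(P)$. The Monte Carlo estimator $\xi(f)=f(X)$ is linear and has variance at most $\|f\|_2^2$.

\begin{corollary}[Dynamic Monte Carlo Integration]
Suppose we can sample from $P$ and evaluate $f_i$ at time $i$. All the integrals $L(f_i)$ can be estimated online to accuracy $\epsilon$, w.p.\ $\ge1-\delta$, using
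\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\BigO((\frac{1+\Gamma}{\epsilon^2}+m)\log\frac m\delta)$ evaluations, if $\|f_i\|_2\le1$ and the inner products are known;
\item $\BigO((\frac\Gamma{\epsilon^2}+\frac{m^{3/2}}\epsilon\log^3\frac{2m}\epsilon)\log\frac m\delta)$ evaluations in expectation, if we know only that $\|f_i\|_\infty\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:known}. For (b), the proof of Theorem~\ref{thm:normed} uses tail bounds only for the variables $\xi(f_i)$, which are bounded here. Also $\Gamma_\xi\le\Gamma$ by Lemma~\ref{lem:gamma}(c), applied to the centering map.
\end{proof}

The bound of \citet[Corollary~6]{gks} is $\BigO((\frac S{\epsilon^2}+\frac m\epsilon)\log\frac m\delta)$, and it needs both bounded integrands and known step sizes. Their application to the Dirichlet problem is the case in which $P$ is harmonic measure and the $f_i$ are boundary values, so (a) and (b) apply to it unchanged.

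\section{Conclusion}

We replaced path length by ellipsoid size in the cost of dynamic estimation. For traces, this quantity is the right one for every Gram matrix: an online algorithm that sees only the current matrix matches the leading-order cost of the best offline algorithm up to a constant.

Several questions remain open. For simultaneous accuracy with $\delta\gg1/m$, our leading terms differ by the factor $\log\frac m\delta/\log\frac1\delta$. We have not shown that the lower-order terms in Theorems~\ref{thm:sketch} and~\ref{thm:normed} are necessary, and Theorem~\ref{thm:lower} does not cover products with transposes. Finally, our upper bounds need either an inner product or a linear estimator. They give no improvement on \eqref{eq:gks} when both are absent.

\appendix
\section{Preliminaries on concentration}\label{sec:prelim}

A random variable $X$ is \emph{sub-exponential with parameters $(\nu,\beta)$} if $\Exp e^{t(X-\Exp X)}\le e^{t^2\nu^2/2}$ for all $|t|<1/\beta$. Expanding at $t=0$ shows that $\Var X\le\nu^2$.

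\begin{lemma}[Amplification]\label{lem:amplify}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $R$ be odd. If each of $R$ independent estimates misses a given interval w.p.\ $\le\frac18$, then their median misses it w.p.\ $\le2^{-R/2}$.
\item If $X$ is a sum of independent variables in $[0,N]$, then $\Prob[X>2\Exp X+Nt]\le e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), at least $R/2$ estimates must miss, which has probability at most $2^R8^{-R/2}$. In (b), the inequality $e^x\le1+2x$ on $[0,1]$ gives $\Exp e^{X/N}\le e^{2\Exp X/N}$, and Markov's inequality applies.
\end{proof}

\begin{lemma}[Standard Inequalities]\label{lem:standard}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $X$ is sub-exponential with parameters $(\nu,\beta)$, then $\Prob[|X-\Exp X|\ge t]\le2\exp(-\min\{\frac{t^2}{2\nu^2},\frac t{2\beta}\})$. By convexity of the exponential, a convex combination of such variables has the same parameters, whether or not they are independent.
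\item The unit sphere of $\R^q$ has a subset $\mathcal N$ of size at most $9^q$ such that every symmetric $A$ satisfies $\|A\|_2\le2\max_{x\in\mathcal N}|x^\top Ax|$ \citep[Sections~4.2 and~4.4]{vershynin}.
\item Let $X_1,\dots,X_r$ be i.i.d.\ positive semidefinite $m\times m$ matrices with mean $I$ and spectral norm at most $K$. Then $\frac1r\sum_jX_j\succeq\frac12I$ except w.p.\ $me^{-r/(8K)}$ \citep[Theorem~1.1]{tropp}.
\item For probability measures $P,Q$ and any event $E$, the Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\KL(P\|Q)}$ \citep[Chapter~2]{tsybakov}.
\end{enumerate}
\end{lemma}

\end{document}
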